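# Lower Bounds and an Optimal Algorithm for Training Equilibrium Models without Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems minimize a loss at the fixed point of a parametrized contraction. Their gradients are normally computed by backpropagation, which needs the transposed Jacobian of the dynamics. For gradient dynamics, equilibrium propagation and fully first-order bilevel methods avoid this operation at no cost in dimension. We determine the cost of avoiding it for general dynamics. Let $d$ be the number of parameters and $1-1/\kappa$ the contraction factor. We first show that a single gradient requires $\Omega(d\kappa)$ forward oracle calls, and that an $\epsilon$-stationary point requires $\Omega(d\kappa^3\epsilon^{-2})$ calls. Both bounds hold for all randomized algorithms with exact oracle answers. We then give an algorithm that uses $O(d\kappa^3\epsilon^{-2}+d\kappa^5\epsilon^{-1}\log\kappa)$ calls. For small $\epsilon$, it improves the $\widetilde O(d\kappa^4\epsilon^{-2})$ cost of forward-mode differentiation by a factor of $\kappa$. It is optimal up to a universal constant when $\epsilon\lesssim1/(\kappa^2\log\kappa)$ and $d\gtrsim\log^2(\kappa/\epsilon)$. The algorithm learns the adjoint vector online, which makes an average iteration $\kappa$ times cheaper than an isolated gradient.

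**Keywords:** equilibrium models, forward-mode differentiation, equilibrium propagation, lower bounds, oracle complexity.

## 1 Introduction

Deep equilibrium models (Bai et al., 2019), convergent recurrent networks (Pineda, 1987) and hyperparameter optimization (Grazzi et al., 2020) all lead to the problem

$$
\min_{x\in\mathbb R^d}\ \Phi(x):=f(x,y^*(x)),\qquad\text{s.t.}\quad y^*(x)=G(x,y^*(x)),\tag{1}
$$

where $G(x,\cdot)$ is a contraction of $\mathbb R^n$ with factor $q=1-1/\kappa$. The hypergradient $\nabla\Phi$ is obtained from a linear system in the transpose of $\partial_yG$. With products by this transpose, a hypergradient costs $\widetilde O(\kappa)$ operations. Since $\Phi$ is $O(\kappa^3)$-smooth, an $\epsilon$-stationary point then costs $\widetilde O(\kappa^4\epsilon^{-2})$ (Ghadimi and Wang, 2018; Grazzi et al., 2020, 2023).

The transpose is unavailable when $G$ is a physical device, a neural circuit, a population of agents or a simulator without an adjoint code. Such a system can only be run forward from chosen states. This is harmless if $G$ is a gradient step on an energy, because $\partial_yG$ is then symmetric. Equilibrium propagation (Scellier and Bengio, 2017) and fully first-order bilevel methods (Kwon et al., 2023; Chen et al., 2025) rest on this symmetry.

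Without symmetry, the known options are biased or expensive. Extensions of equilibrium propagation to general vector fields have a bias that depends on the asymmetry (Scellier et al., 2018; Laborieux and Zenke, 2024). Forward-mode differentiation (Franceschi et al., 2017) solves one linear system per parameter, for a total of $\widetilde O(d\kappa^4\epsilon^{-2})$ calls. Random search (Nesterov and Spokoiny, 2017) with an inner solver has the same cost. We know of no better bound for general contractions. This leaves two questions.

1. *Can a forward-only method train general equilibrium models at a dimension-free cost, as is possible for energy-based models?*

2. *If not, what is the optimal cost? In particular, must the equilibration time $\kappa$ be paid for every parameter at every step?*

We answer both questions. Table 1 compares the bounds.

**Table 1.** Oracle calls for problem (1), with initial gap one.

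| Task | Access | Reference | Calls |
|---|---|---|---|
| One hypergradient, to error $\kappa/10$ | with transposes | reverse mode | $O(\kappa)$ |
| | forward | forward mode | $O(d\kappa)$ |
| | forward | **Lower bound (Theorem 1)** | $\Omega(d\kappa)$ |
| $\epsilon$-stationary point | with transposes | reverse mode | $\widetilde O(\kappa^4\epsilon^{-2})$ |
| | forward | forward mode, random search | $\widetilde O(d\kappa^4\epsilon^{-2})$ |
| | forward | **FoLA (Theorem 3)** | $O(d\kappa^3\epsilon^{-2}+d\kappa^5\epsilon^{-1}\log\kappa)$ |
| | forward | **Lower bound (Theorem 2)** | $\Omega(d\kappa^3\epsilon^{-2})$ |

### 1.1 Summary of Contributions

- We show that forward-mode differentiation is optimal for one hypergradient. Even for an affine $G$, constant relative accuracy takes $\Omega(d\kappa)$ calls. Superposing input directions or injecting noise into the state cannot reduce this order.

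- We prove that finding an $\epsilon$-stationary point takes $\Omega(d\kappa^3\epsilon^{-2})$ calls. The bound holds even when $\nabla f$ and the whole parameter Jacobian $\partial_xG$ are returned with every call. It rules out a dimension-free black-box extension of equilibrium propagation to general dynamics.

- We give an algorithm, FoLA, that matches this lower bound for small $\epsilon$. It performs one sensitivity update per step and corrects the resulting bias with a learned adjoint vector. Its query complexity does not depend on the state dimension $n$.

### 1.2 Related Works

**Lower bounds for bilevel problems.** Ji and Liang (2023) obtained lower bounds in which the lower-level solution map amplifies the curvature of the outer objective. Chen et al. (2026) proved $\Omega(\kappa^{5/2}\epsilon^{-2})$ for nonconvex problems with a strongly convex lower level. The last step in the proof of Theorem 2 uses this kind of amplification. Those works have symmetric lower-level Jacobians, so no dimension factor arises.

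**Linear algebra without transposes.** Boullé et al. (2024) study operator recovery without the adjoint. Dereziński et al. (2026) show that one-sided algorithms need $n$ products to solve an $n\times n$ system, even a perfectly conditioned one. Theorem 1 concerns only $d$ output numbers and identifies the product $d\kappa$. Its proof tracks the posterior of a random matrix, as in Braverman et al. (2020). The instance resembles the chaotic cavities of random scattering theory (Beenakker, 1997).

**Finding stationary points.** Hidden descent paths go back to Vavasis (1993), and randomly oriented chains were used by Carmon et al. (2020). A tree-structured construction in fixed dimension appears in arXiv:2612.39689. Duchi et al. (2015) prove dimension factors for stochastic zeroth-order convex optimization. Theorem 2 needs a hard function that resists exact values and directional derivatives, and whose gradient is small enough to fit inside a contraction. We construct one directly.

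**Algorithmic ingredients.** Our sensitivity update is that of real-time recurrent learning (Williams and Zipser, 1989; Franceschi et al., 2017). A Jacobian-based prediction of the state is used by Chen et al. (2022). Weighting a residual by an approximate adjoint is classical (Pierce and Giles, 2000). Learned feedback signals were proposed by Jaderberg et al. (2017) and Lansdell et al. (2020), and we analyze ours by the tracking argument of Herbster and Warmuth (2001). Our contribution is a combination that removes a factor of $\kappa$ and attains the optimal rate.

## 2 Preliminaries on Equilibrium Models

### 2.1 Problem Class

Norms are Euclidean or spectral, and $c,C$ denote positive universal constants. Write $u=(x,y)$, $A(u)=\partial_yG(u)$, $B(u)=\partial_xG(u)$ and $DG=[B\ \ A]$. Throughout, $\kappa\ge2$ and $q=1-1/\kappa$. All other regularity constants are normalized to one.

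**Assumption 1.** The maps $DG$ and $\nabla f$ are 1-Lipschitz, $\|G(0,0)\|\le1$, and for every $u$,
$$\|A(u)\|\le q,\qquad\|B(u)\|\le1,\qquad\|\nabla_yf(u)\|\le1.$$

**Definition 1 (Problem class).** The class $\mathcal F(d,\kappa,\Delta)$ consists of all pairs $(f,G)$, with $d$ parameters and any finite state dimension, that satisfy Assumption 1 and $\Phi(0)-\inf\Phi\le\Delta$.

For $K\in\mathbb N\cup\{\infty\}$, define
$$
z_K(u)=\sum_{0\le j<K}(A(u)^\top)^j\nabla_yf(u),\qquad\gamma(u)=\nabla_xf(u)+B(u)^\top z_\infty(u).\tag{2}
$$
The vector $z_\infty$ is the *adjoint*. Implicit differentiation gives $\nabla\Phi(x)=\gamma(x,y^*(x))$.

### 2.2 Algorithm Class

**Definition 2 (Forward algorithms).** Given $u,v\in\mathbb R^{d+n}$, the forward oracle returns
$$f(u),\qquad\nabla f(u),\qquad G(u),\qquad B(u),\qquad DG(u)v.$$
A forward algorithm chooses its queries and its output as arbitrary measurable functions of a random seed and the earlier answers.

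We impose no span condition, memory limit or precision limit. The class contains forward-mode differentiation, perturbation of parameters or states, and vector-field equilibrium propagation. The only operation of backpropagation that it lacks is multiplication by $A(u)^\top$.

### 2.3 Complexity Measure

**Definition 3.** The complexity $\mathcal C(d,\kappa,\Delta,\epsilon)$ is the infimum of the worst-case expected number of calls, over forward algorithms whose output satisfies $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance in $\mathcal F(d,\kappa,\Delta)$.

## 3 Lower Bounds for Forward Algorithms

### 3.1 Computing One Hypergradient

The term $B^\top z_\infty$ in (2) has norm at most $\kappa$. For an affine $G$, forward mode computes it to error $\kappa q^K$ with $dK$ calls, by forming the matrices $A^jB$. The first theorem shows that this order is necessary at constant relative accuracy.

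**Theorem 1.** *Let $d\ge2$ and $\kappa\ge8$. For every forward algorithm that makes at most $10^{-4}d\kappa$ calls and outputs a vector $\hat g$, there is an instance satisfying Assumption 1, with $f$ and $G$ linear and $n\le d\kappa$, such that*
$$\mathbb E\|\hat g-\nabla\Phi(0)\|^2\ge\kappa^2/25.$$

#### Proof Sketch of Theorem 1

**Step 1 (instance).** The parameters feed a random unitary network with about $d\kappa$ states. The loss reads one of its roughly $d$ exit coordinates.

**Step 2 (size of the hypergradient).** A signal stays in the network for $O(\kappa)$ steps on average. A constant fraction of it therefore survives the contraction.

**Step 3 (information per call).** The posterior mean of the hypergradient is the transmission through the explored part of the network. An energy inequality shows that one call adds only an $O(1/(d\kappa))$ fraction to its second moment.

Appendix A contains the full proof.

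### 3.2 Finding a Stationary Point

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. If $\epsilon\Delta\le1$, $\Delta\kappa^3\epsilon^{-2}\ge C$ and $d\ge C\log^2(\Delta\kappa^3\epsilon^{-2})$, then*
$$\mathcal C(d,\kappa,\Delta,\epsilon)\ge c\,\frac{d\,\Delta\,\kappa^3}{\epsilon^2}.$$
*The hard instances have $n=d+1$.*

#### Proof Sketch of Theorem 2

**Step 1 (a binary counter).** We build a function $H$ from $\tau=2^h-1$ hidden unit vectors, called keys. Descending $H$ advances a binary counter, and each increment requires the next key.

**Steps 2 and 3 (geometry).** The function has range below $H(0)$ of order $\tau$, Hessian $O(1)$ and gradient $O(\tau^{1/3})$. Its gradient has norm at least $1/2$ until the last key is found.

**Step 4 (cost of a key).** A query reveals two linear measurements of the current key. Advancing requires constant correlation with that key, so half of the keys cost $\Omega(d)$ queries each.

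**Step 5 (embedding).** We place $H$ between two linear stages, each with gain of order $\kappa$. This permits $\tau\asymp\Delta\kappa^3\epsilon^{-2}$.

The gradient bound is what keeps $G$ contractive in Step 5. With the $O(\tau^{1/2})$ bound of a standard chain, this embedding would require $\Delta=O(1/\kappa)$. Appendix B contains the full proof.

## 4 A Forward Algorithm and Upper Bounds

### 4.1 Forward Sensitivities with a Learned Adjoint: FoLA

Gradient descent takes $O(\Delta\kappa^3\epsilon^{-2})$ steps, and by Theorem 1 a fresh hypergradient costs $\Omega(d\kappa)$. To match Theorem 2, we share work between steps.

Let $R\in\mathbb R^{n\times d}$ be any approximation of the sensitivity $(I-A)^{-1}B$. Its residual $E=B+AR-R$ costs $d$ calls. Since $(I-A)^\top z_\infty=\nabla_yf$, we have the exact identity
$$
\gamma=\nabla_xf+R^\top\nabla_yf+E^\top z_\infty.\tag{3}
$$

One update $R\leftarrow R+E$ per step keeps $\|E\|=O(\epsilon)$. The last term of (3) can still be of order $\kappa\epsilon$, so it cannot be dropped. We replace the adjoint by an estimate $\hat z$. Although $z_K$ itself is inaccessible, the vector $E^\top z_K$ can be computed with $dK$ forward calls. We compute it occasionally and use it as a regression label for $\hat z$.

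---

**Algorithm 1: FoLA**

**Parameters:** $\delta=\epsilon/15$, $\eta=\delta/\kappa^3$, $T=\lceil\Delta\kappa^3/\delta^2\rceil$, $p=13\kappa\delta$, $K=\lceil\kappa\ln(3\kappa)\rceil$ and $J=\lceil2\kappa\ln(\kappa/\delta)\rceil$.

**Initialization:** Set $x_0=0$ and $\hat z_0=0$. Obtain $y_0$ by $J$ iterations of $G(0,\cdot)$ from $0$. Set $R_0=\sum_{j<J}A(u_0)^jB(u_0)$.

**For** $t=0,\dots,T-1$, with $u_t=(x_t,y_t)$, $A_t=A(u_t)$ and $B_t=B(u_t)$:

1. Set $R_{t+1}=B_t+A_tR_t$ and $E_t=R_{t+1}-R_t$.
2. Set $g_t=\nabla_xf(u_t)+R_t^\top\nabla_yf(u_t)+E_t^\top\hat z_t$ and $s_t=-\eta g_t/\max\{\|g_t\|,\delta\}$.
3. Set $x_{t+1}=x_t+s_t$ and $y_{t+1}=G(u_t)+R_{t+1}s_t$.
4. With probability $1-p$, keep $\hat z_{t+1}=\hat z_t$. Otherwise compute
$$e_t=E_t^\top\hat z_t-\sum_{j<K}(A_t^jE_t)^\top\nabla_yf(u_t),\qquad\hat z_{t+1}=\Pi\Big(\hat z_t-\frac{E_te_t}{9\delta^2}\Big),$$
where $\Pi$ is the projection onto the centered ball of radius $\kappa$.

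**Output:** a uniformly random element $\hat x$ of $x_0,\dots,x_{T-1}$.

---

### 4.2 Complexity of FoLA

**Theorem 3.** *Let $0<\epsilon\le\min\{\Delta,1/\kappa\}$. On every instance in $\mathcal F(d,\kappa,\Delta)$, Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$. Its expected number of calls is*
$$O\Big(\frac{d\,\Delta\,\kappa^3}{\epsilon^2}+\frac{d\,\Delta\,\kappa^5\log\kappa}{\epsilon}\Big).$$

The adjoint has norm at most $\kappa$ and moves by $O(\epsilon)$ per step. Labels on an $O(\kappa\epsilon)$ fraction of the steps therefore suffice to predict its effect. The estimate $\hat z_t$ need not approach the adjoint: it only has to be accurate in the directions that the residuals expose. The proof is in Appendix C.

### 4.3 Optimality and Discussion

Theorems 2 and 3 give the following characterization.

**Corollary 4.** *If $\epsilon\le c/(\kappa^2\log\kappa)$ and $d\ge C\log^2(\kappa/\epsilon)$, then*
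$$\mathcal C(d,\kappa,1,\epsilon)=\Theta\big(d\kappa^3\epsilon^{-2}\big).$$

**Comparison to energy-based models.** When $A$ is symmetric, the forward oracle also multiplies by $A^\top$, and $\widetilde O(\kappa^4\epsilon^{-2})$ calls suffice in every dimension. Theorem 2 thus separates general dynamics from gradient dynamics under the same oracle.

**Comparison to a single hypergradient.** In the regime of Corollary 4, an average step of FoLA costs $O(d)$ calls and has gradient error $O(\epsilon)$. By Theorem 1, an isolated gradient needs $\Omega(d\kappa)$ calls even at error $\kappa/10$.

## 5 Conclusion and Discussion

Without transposed Jacobians, training a general equilibrium model costs a factor linear in the number of parameters. At high accuracy, that factor does not multiply the cost of equilibration.

**Other regimes.** Our bounds do not match when $\epsilon\gg1/(\kappa^2\log\kappa)$, and Theorem 2 does not cover $d\ll\log^2(\kappa/\epsilon)$.

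**Memory and structure.** Like real-time recurrent learning, FoLA stores an $n\times d$ matrix. We do not know whether the optimal rate is possible with $O(n+d)$ memory. The lower bounds are black-box statements, so they leave room for methods that exploit a known architecture or approximate symmetry.

## Appendix A. Proof of Theorem 1

We identify $\mathbb C^k$ with $\mathbb R^{2k}$. Let $m=\lfloor d/2\rfloor$ and $D=\lfloor\kappa m/4\rfloor$, so that $D\ge m$ and $D\ge d\kappa/24$. We regard $x$ as a vector in $\mathbb C^m$, ignoring one coordinate if $d$ is odd.

**Step 1: Constructing the instance.** Let $U\in\mathbb C^{D\times m}$ consist of the first $m$ columns of the identity, and let $P=I-UU^*$. Draw $W$ from the Haar measure on the $D\times D$ unitary matrices. Put $\beta=\sqrt{1-q^2}$. For $y=(a,s,b)\in\mathbb C^m\times\mathbb C^D\times\mathbb C$, define
$$
G(x,y)=\big(q^2a+x,\ \ qW(Ps+\beta Ua),\ \ q(qb+\beta e_1^*s)\big),\qquad f(x,y)=\operatorname{Re}b.
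$$
The real state dimension is $2(m+D+1)\le d\kappa$. By Cauchy–Schwarz,
$$
q^{-2}\|G(0,y)\|^2\le q^2\|a\|^2+\|Ps\|^2+\beta^2\|a\|^2+|b|^2+|e_1^*s|^2\le\|y\|^2.
$$
Hence Assumption 1 holds.

For a matrix $M$ with $\|M\|\le1$, let
$$F(M)=qM(I-qPM)^{-1}=(I-qMP)^{-1}qM,\qquad\Lambda(M)=e_1^*F(M)U.$$
The fixed point has $a=x/\beta^2$, $s=F(W)Ux/\beta$ and $b=q\,e_1^*s/\beta$. Therefore
$$
\nabla\Phi=\frac{q}{1-q^2}\,\Lambda(W)^*,\qquad\frac q{1-q^2}\ge\frac{7\kappa}{16}.\tag{4}
$$

**Step 2: Bounding the size of the hypergradient.** For $\xi\in\mathbb C^m$, the vector $s=F(W)U\xi$ solves $s=qW(Ps+U\xi)$. It follows that
$$
\|U^*s\|^2=q^2\|\xi\|^2-(1-q^2)\|Ps\|^2,\qquad Ps=\sum_{k\ge1}q^kZ^kU\xi,\tag{5}
$$
where $Z=PW$. In particular $\|\Lambda(W)\|\le1$.

Since $ZUU^*Z^*=P-ZPZ^*$, a telescoping sum gives
$$\sum_{k\ge1}\|Z^kU\|_F^2\le\operatorname{tr}P\le D.$$
The law of $W$ is invariant under multiplication by a unit scalar, so different powers of $Z$ are orthogonal in expectation. Summing (5) over an orthonormal basis yields
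$$\mathbb E\|U^*F(W)U\|_F^2\ge q^2m-(1-q^2)q^2D\ge q^2m/2.$$
Permuting the first $m$ rows of $W$ leaves $PW$ unchanged and permutes the rows of $U^*F(W)U$. These rows thus have the same law, and
$$
\mathbb E\|\Lambda(W)\|^2\ge q^2/2>0.38.\tag{6}
$$

**Step 3: Bounding the information per call.** Fix the seed of the algorithm. A call can be answered with two products by $W$. By orthogonalizing and padding, we may assume that the algorithm sees $w_i=Wv_i$ for adaptively chosen orthonormal vectors $v_1,\dots,v_N$, where $N\le D/200$.

Let $W_t=\sum_{i\le t}w_iv_i^*$. By invariance of the Haar measure, conditionally on the first $t$ products, $W-W_t$ is a Haar isometry between the orthogonal complements of the $v_i$ and of the $w_i$. The function $\theta\mapsto\Lambda(W_t+\theta(W-W_t))$ is holomorphic on a neighborhood of the closed unit disc. Averaging it over $|\theta|=1$ shows that
$$\Lambda_t:=\Lambda(W_t)=\mathbb E[\Lambda(W)\mid w_1,\dots,w_t].$$
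Thus $(\Lambda_t)$ is a martingale with $\Lambda_0=0$ and $\|\Lambda_t\|\le1$.

Write $v=v_{t+1}$, $w=w_{t+1}$, $\Gamma=(I-qW_tP)^{-1}$ and $\Gamma'=(I-qPW_t)^{-1}$. The two expressions for $F$ give
$$F(W_{t+1})-F(W_t)=q\,\Gamma wv^*(I-qPW_{t+1})^{-1}.$$
By the Sherman–Morrison formula,
$$
\Lambda_{t+1}-\Lambda_t=\frac{qX}{1-qY}\,v^*\Gamma'U,\qquad X=e_1^*\Gamma w,\quad Y=v^*\Gamma'Pw.\tag{7}
$$

To bound these factors, take $\xi\in\mathbb C^m$ and $\omega\perp w_1,\dots,w_t$. Set $\pi=\Gamma'(P\omega+U\xi)$ and $s=qW_t\pi+\omega$. Then $\pi=Ps+U\xi$, and
$$\|s\|^2\le\|\pi\|^2-|v^*\pi|^2+\|\omega\|^2=\|Ps\|^2+\|\xi\|^2-|v^*\pi|^2+\|\omega\|^2.$$
Consequently,
$$|e_1^*s|^2+|v^*\pi|^2\le\|\xi\|^2+\|\omega\|^2.$$
Taking $\omega=0$ gives $\|v^*\Gamma'U\|\le1$. Taking $\xi=0$, so that $s=\Gamma\omega$, shows that $X$ and $Y$ are linear functionals of $w$ of norm at most one.

Conditionally on the past, $w$ is uniform on the unit sphere of a space of dimension $D-t$. Hence $\mathbb E|X|^2$ and $\mathbb E|Y|^2$ are at most $1/(D-t)$. The norm of (7) is at most $2|X|$ when $|Y|\le1/2$, and at most $2<4|Y|$ otherwise. Therefore
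$$
\mathbb E\|\Lambda_N\|^2=\sum_{t<N}\mathbb E\|\Lambda_{t+1}-\Lambda_t\|^2\le\frac{20N}{D-N}<0.11.\tag{8}
$$

**Step 4: Concluding.** The posterior mean minimizes the mean squared error. By (6) and (8), every estimator of $\Lambda(W)$ has mean squared error at least $1/4$. By (4),
$$\mathbb E\|\hat g-\nabla\Phi(0)\|^2\ge\tfrac14(7\kappa/16)^2\ge\kappa^2/25.$$
This holds on average over $W$ and the seed, and hence for some fixed $W$. ∎

## Appendix B. Proof of Theorem 2

Fix an integer $h\ge1$ with $d\ge Ch^2$, and let $\tau=2^h-1$.

**Step 1: Constructing the counter.** Split $w\in\mathbb R^d$ into blocks $w_\ell\in\mathbb R^{m_\ell}$ for $\ell=1,\dots,h$. Here $m_1=\lceil d/2\rceil$ and $m_\ell=\lfloor d/(2h)\rfloor$ for $\ell\ge2$. Any remaining coordinates are unused.

The *level* of $j\in\{1,\dots,\tau\}$ is the integer $\ell$ for which $j$ is an odd multiple of $2^{\ell-1}$. For each $j$ of level $\ell$, draw an independent uniform unit vector $a_j\in\mathbb R^{m_\ell}$, the $j$th key. Define
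$$r(w_\ell)=\sqrt{1+\|w_\ell\|^2},\qquad\zeta_j(w)=\langle a_j,w_\ell\rangle-\tfrac12r(w_\ell).$$

Fix a smooth nondecreasing $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Let $\lambda_\ell=2^{2\ell/3}$, and set
$$
\chi_\ell(\zeta)=\sigma\Big(\frac{\zeta-1}{\lambda_\ell}\Big),\qquad
\psi_\ell(\zeta)=4\int_{-\infty}^\zeta\sigma(s)\sigma(\lambda_\ell+2-s)\,ds,\qquad
\varphi(\zeta)=4\int_{-\infty}^\zeta\sigma(s+4)\sigma(2-s)\,ds.
$$
All three functions are nondecreasing. The first two vanish for $\zeta\le0$. Moreover, $\psi_\ell'=4$ on $[1,1+\lambda_\ell]$ and $\varphi'=4$ on $[-3,1]$.

Let $M_0=24$ and $M_\ell=2M_{\ell-1}+4(\lambda_\ell+2)$, so that $M_\ell\le C2^\ell$. We attach a function to every node of a binary tree with leaves $0,\dots,\tau$. At the leaves,
$$H_{i,0}=-\varphi(\zeta_{i+1})\quad(i<\tau),\qquad H_{\tau,0}=0.$$
For $\ell\ge1$ and $i$ a multiple of $2^\ell$, node $(i,\ell)$ covers the leaves $i,\dots,i+2^\ell-1$. It owns the key $j=i+2^{\ell-1}$, and
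$$
H_{i,\ell}=(1-\chi_\ell(\zeta_j))\,H_{i,\ell-1}+\chi_\ell(\zeta_j)\,(H_{j,\ell-1}-M_{\ell-1})-\psi_\ell(\zeta_j).\tag{9}
$$
The hard function is
$$H(w)=\sum_{\ell=1}^h(r(w_\ell)-1)+H_{0,h}(w).$$

Induction gives $-M_\ell\le H_{i,\ell}\le0$. In particular $H_{j,\ell-1}-M_{\ell-1}\le H_{i,\ell-1}$. A second induction then shows that $H_{i,\ell}$, viewed as a function of the variables $\zeta_k$, is nonincreasing in each of them.

**Step 2: Bounding the derivatives.** We claim that, for a universal $C_0\ge1$,
$$
H(0)-\inf H\le C_02^h,\qquad\|\nabla H\|\le C_02^{h/3},\qquad\|\nabla^2H\|\le C_0.\tag{10}
$$
The first bound follows from $H(0)\le0$ and $H\ge-M_h$.

For the others, note that $\|\nabla\zeta_j\|\le3/2$, $\|\nabla^2\zeta_j\|\le1/(2r)$ and $\zeta_j\le r/2$, where $r=r(w_\ell)$. Where $\chi_\ell'(\zeta_j)\ne0$, the number $s=(\zeta_j-1)/\lambda_\ell$ lies in $(0,1)$. There we have $\|\nabla^2\zeta_j\|\le1/(s\lambda_\ell)$ and $\sigma'(s)\le Cs$. Thus $w\mapsto\chi_\ell(\zeta_j(w))$ has gradient at most $C/\lambda_\ell$ and Hessian at most $C/\lambda_\ell^2$.

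Fix a unit direction $v$ with blocks $v_\ell$. Let $P_\ell$ and $Q_\ell$ be the suprema of $|\partial_vH_{i,\ell}|$ and $|\partial_v^2H_{i,\ell}|$ over $i$ and $w$. Then $P_0,Q_0\le C$. The two children in (9) enter as a convex combination, so
$$
P_\ell\le P_{\ell-1}+\frac{CM_{\ell-1}}{\lambda_\ell}+C,\qquad
Q_\ell\le Q_{\ell-1}+\frac{CP_{\ell-1}}{\lambda_\ell}+\frac{CM_{\ell-1}}{\lambda_\ell^2}+C\|v_\ell\|^2.
$$
The first recursion gives $P_\ell\le C2^{\ell/3}$. The second then gives
$$Q_h\le C+C\sum_\ell\big(2^{-\ell/3}+\|v_\ell\|^2\big)\le C'.$$
Finally, $\sum_\ell r(w_\ell)$ has gradient at most $\sqrt h$ and Hessian at most one. This proves (10).

**Step 3: Excluding early stationary points.** We claim that
$$
\zeta_\tau(w)\le0\quad\Longrightarrow\quad\|\nabla H(w)\|\ge\tfrac12.\tag{11}
$$

Walk down from the root. At a node with key $j$ and level $\ell$, go left if $\zeta_j\le1$, go right if $\zeta_j\ge1+\lambda_\ell$, and stop otherwise. Whenever the walk continues, $\chi_\ell\in\{0,1\}$ and $\chi_\ell'=0$. The gradient of the node function is then that of the chosen child minus $\psi_\ell'(\zeta_j)\nabla\zeta_j$.

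The function $H_{i,\ell}$ involves only the keys $i+1,\dots,i+2^\ell$. Among these, only its own key has level $\ell$. Hence, at every visited node,
$$
\nabla_{w_\ell}H=\Big(1+\frac g2\Big)\frac{w_\ell}{r}-g\,a_j,\qquad g=-\frac{\partial H_{i,\ell}}{\partial\zeta_j}\ge\psi_\ell'(\zeta_j)\ge0.\tag{12}
$$

If the walk stops at a node, then $g\ge4$ there. Otherwise it reaches a leaf $i$, and $i<\tau$ because $\zeta_\tau\le0$. In that case the walk went left at the node owning $j=i+1$, and at this node $g=\psi_\ell'(\zeta_j)+\varphi'(\zeta_j)$. Since $\zeta_j\le1$, either $g\ge4$ or $\zeta_j<-3$.

If $g\ge4$, the vector (12) has norm at least $g-(1+g/2)\ge1$. If $\zeta_j<-3$, then $r>2$, because $|\zeta_j|\le3r/2$. In this case,
$$
\Big\langle\nabla_{w_\ell}H,\frac{w_\ell}r\Big\rangle=1-\frac1{r^2}+g\Big(-\frac{\zeta_j}{r}-\frac1{2r^2}\Big)\ge\frac34.
$$
This proves (11).

**Step 4: Counting queries.** Consider an algorithm that, on a query $(w,v)$, receives $H(w)$ and $\langle\nabla H(w),v\rangle$. Fix its seed and count its output as a final query. Suppose it makes at most $N=\lfloor d2^h/1024\rfloor$ queries.

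Let $H^{(t)}$ be obtained from $H$ by replacing $\chi_\ell(\zeta_j)$ and $\psi_\ell(\zeta_j)$ with zero for every $j>t$. Leaf $i\ge1$ lies in the right subtree of key $i$, so all leaves $i>t$ disappear. This has two consequences.

- The function $H^{(t)}$ depends on the keys after $a_t$ only through $\zeta_{t+1}$.
- If $\zeta_j(w)<0$ for all $j>t$, then $H=H^{(t)}$ near $w$.

We run the algorithm against a modified oracle with $2^{h-1}$ stages, indexed by $t=0,2,\dots,\tau-1$. In stage $t$, the keys $a_1,\dots,a_t$ are public. The active key $a_{t+1}$ has level one. On a query $(w,v)$, the oracle reveals $\langle a_{t+1},w_1\rangle$ and $\langle a_{t+1},v_1\rangle$ and proceeds as follows.

- If $\zeta_{t+1}(w)<0$, it answers according to $H^{(t)}$.
- Otherwise it reveals $a_{t+1}$ and, if it exists, $a_{t+2}$. It answers according to $H^{(t+1)}$, and the stage ends.

In both cases the answer is determined by the revealed information. It is also the true answer, unless $\zeta_j(w)\ge0$ for some $j\ge t+2$. Call this event a *lucky guess*.

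At the time of a query, the keys $j\ge t+2$ are independent of the past. A uniform unit vector in $\mathbb R^m$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$ (Ball, 1997, Lemma 2.2). Since $d\ge Ch^2$, the probability of any lucky guess is at most
$$N2^h\exp\big(-\lfloor d/(2h)\rfloor/8\big)\le1/8.$$

Let $k=\lfloor m_1/128\rfloor$. Call a stage *short* if it is reached and ends within $k$ queries. These queries measure the active key in at most $2k$ directions, which we orthonormalize and pad to exactly $2k$. By rotation invariance, adaptive orthonormal measurements of a uniform unit vector have the same law as its first coordinates. The squared projection of the key onto the measured directions therefore has conditional mean $2k/m_1$.

Ending the stage requires $\langle a_{t+1},w_1\rangle>\|w_1\|/2$, so this squared projection must exceed $1/4$. By Markov's inequality, a stage is short with probability at most $8k/m_1\le1/16$. By Markov's inequality again, at least half of the stages are short with probability at most $1/8$. If fewer than half are short, completing all stages takes more than $2^{h-2}d/256\ge N$ queries.

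With probability at least $3/4$, therefore, no lucky guess occurs and the last stage does not end. On this event the modified run is the true run, and $\zeta_\tau<0$ at the output $\hat w$. By (11), $\|\nabla H(\hat w)\|\ge1/2$.

Now take a randomized algorithm with at most $(N-1)/4$ expected queries on every instance. It exceeds $N-1$ queries with probability at most $1/4$. Averaging over the keys and the seed gives
$$
\mathbb E\|\nabla H(\hat w)\|\ge\tfrac12\big(\tfrac34-\tfrac14\big)=\tfrac14.\tag{13}
$$

**Step 5: Embedding the counter in a contraction.** Let $\rho=32C_0\epsilon/\kappa^2$, and let $h$ be the largest integer with
$$2^h\le(32C_0)^{-3}\Delta\kappa^3\epsilon^{-2}.$$
The hypotheses of the theorem ensure $h\ge1$ and $d\ge Ch^2$. With $\alpha=1-2/\kappa$ and $y=(y_1,y_2)\in\mathbb R^d\times\mathbb R$, define
$$
G(x,y)=\Big(\alpha y_1+x,\ \ \alpha y_2+\frac{\rho^2}{C_0}\big(H(y_1/\rho)-H(0)\big)\Big),\qquad f(x,y)=y_2.
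$$
By (10), $DG$ is 1-Lipschitz and
$$\|A\|\le\alpha+\rho2^{h/3}\le\alpha+(\epsilon\Delta)^{1/3}/\kappa\le q.$$
The other conditions of Assumption 1 are immediate.

Solving for the fixed point, and writing $w=\kappa x/(2\rho)$, gives
$$\Phi(x)=\frac{\kappa\rho^2}{2C_0}\big(H(w)-H(0)\big),\qquad\nabla\Phi(x)=8\epsilon\,\nabla H(w).$$
The initial gap is at most $\kappa\rho^22^h/2\le\Delta$. The instance thus lies in $\mathcal F(d,\kappa,\Delta)$.

The quantities $f$, $\nabla f$, $B$ and $H(0)=-\varphi(-1/2)$ do not depend on the keys. A forward call can therefore be answered with one query of the kind in Step 4. By (13), an algorithm with at most $(N-1)/4$ expected calls has $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$ on some instance. Since $N-1\ge c\,d\Delta\kappa^3\epsilon^{-2}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

The hypotheses give $\kappa\delta\le1/15$, so $p<1$. They also give $T\ge\kappa^3/\delta$.

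**Lemma 5.** *For every $K\le\infty$, $\|z_K\|\le\kappa$ and $z_K$ is $\frac32\kappa^2$-Lipschitz. The map $\gamma$ is $3\kappa^2$-Lipschitz, and $\nabla\Phi$ is $6\kappa^3$-Lipschitz.*

*Proof.* The $j$th term of $z_K$ has norm at most $q^j$ and Lipschitz constant at most $jq^{j-1}+q^j$. These bounds sum to at most $\kappa$ and $\kappa^2+\kappa\le\frac32\kappa^2$. It follows that $\gamma$ has Lipschitz constant at most $1+\kappa+(\kappa^2+\kappa)\le3\kappa^2$. Finally, $\|Dy^*\|=\|(I-A)^{-1}B\|\le\kappa$, so $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. ∎

The next lemma controls the state and the sensitivity, whatever the quality of $\hat z_t$. Let $r_t=G(u_t)-y_t$.

**Lemma 6.** *On every run and at every iteration,*
$$\|R_t\|\le\kappa,\qquad\|E_t\|\le3\delta,\qquad\|r_t\|\le\frac{4\delta^2}{\kappa^2},\qquad\|u_{t+1}-u_t\|\le\frac{2\delta}{\kappa^2}.$$

*Proof.* We have $\|R_0\|\le\kappa$, $E_0=A_0^JB_0$ and $\|r_0\|\le q^J\le\delta^2/\kappa^2$. So the first three bounds hold at $t=0$.

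Suppose they hold at $t$. Then $\|R_{t+1}\|\le1+q\kappa=\kappa$. Since $y_{t+1}-y_t=r_t+R_{t+1}s_t$ and $\|s_t\|\le\eta$,
$$\|u_{t+1}-u_t\|\le(1+\kappa)\eta+4\delta^2/\kappa^2\le2\delta/\kappa^2.$$

The sensitivity residual satisfies
$$E_{t+1}=A_tE_t+(B_{t+1}-B_t)+(A_{t+1}-A_t)R_{t+1}.$$
Hence $\|E_{t+1}\|\le3q\delta+2(1+\kappa)\delta/\kappa^2\le3\delta$.

For the state residual, write $r_{t+1}=G(u_{t+1})-G(u_t)-R_{t+1}s_t$. Expand $G$ at $u_t$ and use $B_t+A_tR_{t+1}-R_{t+1}=A_tE_t$. This gives
$$\|r_{t+1}-A_tr_t-A_tE_ts_t\|\le\tfrac12\|u_{t+1}-u_t\|^2.$$
Therefore
$$\|r_{t+1}\|\le\frac{4q\delta^2}{\kappa^2}+\frac{3\delta^2}{\kappa^3}+\frac{2\delta^2}{\kappa^4}\le\frac{4\delta^2}{\kappa^2}.\qquad∎$$

Let $\bar z_t=z_K(u_t)$. Define $e_t=E_t^\top(\hat z_t-\bar z_t)$ at every iteration. This agrees with line 4 of the algorithm whenever $e_t$ is computed there.

**Lemma 7.** $\ \frac1T\sum_{t<T}\mathbb E\|e_t\|^2\le9\delta^2$.

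*Proof.* Let $b_t$ indicate that $\hat z_t$ is updated. The point $\bar z_t$ lies in the ball of radius $\kappa$, and $\|E_t\|\le3\delta$. Hence
$$
\|\hat z_{t+1}-\bar z_t\|^2\le\|\hat z_t-\bar z_t\|^2-b_t\Big(\frac{2\|e_t\|^2}{9\delta^2}-\frac{\|E_te_t\|^2}{81\delta^4}\Big)\le\|\hat z_t-\bar z_t\|^2-\frac{b_t\|e_t\|^2}{9\delta^2}.
$$
Lemmas 5 and 6 give $\|\bar z_{t+1}-\bar z_t\|\le3\delta$. All the vectors involved have norm at most $\kappa$, so
$$\|\hat z_{t+1}-\bar z_{t+1}\|^2\le\|\hat z_{t+1}-\bar z_t\|^2+12\kappa\delta.$$
The coin $b_t$ is independent of $e_t$. Summing over $t$ and taking expectations yields
$$\frac p{9\delta^2}\sum_{t<T}\mathbb E\|e_t\|^2\le\kappa^2+12\kappa\delta T\le13\kappa\delta T=pT.\qquad∎$$

**Proof of Theorem 3.** By (3),
$$g_t-\nabla\Phi(x_t)=e_t+E_t^\top\big(z_K(u_t)-z_\infty(u_t)\big)+\big(\gamma(u_t)-\gamma(x_t,y^*(x_t))\big).$$
The second term has norm at most $3\delta\kappa q^K\le\delta$. By contraction, $\|y_t-y^*(x_t)\|\le\kappa\|r_t\|$. The third term therefore has norm at most $3\kappa^3\|r_t\|\le12\kappa\delta^2\le\delta$. Lemma 7 and Jensen's inequality now give
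$$
\frac1T\sum_{t<T}\mathbb E\|g_t-\nabla\Phi(x_t)\|\le5\delta.\tag{14}
$$

The step satisfies $\langle g_t,s_t\rangle\le-\eta(\|g_t\|-\delta)$. By Lemma 5 and $3\kappa^3\eta^2=3\delta\eta$,
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta\|g_t-\nabla\Phi(x_t)\|+4\delta\eta.$$
Summing over $t$ and using (14), we obtain
$$\mathbb E\|\nabla\Phi(\hat x)\|\le\frac\Delta{\eta T}+14\delta\le15\delta=\epsilon.$$

It remains to count calls. The initialization uses $O(dJ)=O(dT)$. Each iteration uses $d$ calls for lines 1–3, and at most $pdK$ in expectation for line 4. The expected total is
$$O\big(dT(1+pK)\big)=O\Big(\frac{d\Delta\kappa^3}{\epsilon^2}\big(1+\epsilon\kappa^2\log\kappa\big)\Big).\qquad∎$$

## References

- S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
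- C. W. J. Beenakker. Random-matrix theory of quantum transport. *Reviews of Modern Physics*, 1997.
- N. Boullé, D. Halikias, S. E. Otto and A. Townsend. Operator learning without the adjoint. *JMLR*, 2024.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- L. Chen, Y. Ma and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
- T. Chen, Y. Sun, Q. Xiao and W. Yin. A single-timescale method for stochastic bilevel optimization. *AISTATS*, 2022.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
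- J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.
- L. Franceschi, M. Donini, P. Frasconi and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.
- R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.
- R. Grazzi, M. Pontil and S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *JMLR*, 2023.
- M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- M. Jaderberg et al. Decoupled neural interfaces using synthetic gradients. *ICML*, 2017.
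- K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.
- J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- A. Laborieux and F. Zenke. Improving equilibrium propagation without weight symmetry through Jacobian homeostasis. *ICLR*, 2024.
- B. J. Lansdell, P. R. Prakash and K. P. Kording. Learning to solve the credit assignment problem. *ICLR*, 2020.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.
- F. J. Pineda. Generalization of back-propagation to recurrent neural networks. *Physical Review Letters*, 1987.
- B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 2017.
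- B. Scellier, A. Goyal, J. Binas, T. Mesnard and Y. Bengio. Generalization of equilibrium propagation to vector field dynamics. arXiv:1808.04873, 2018.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- R. J. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1989.
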